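# The Leave-one-out Kernel in Exponential Families of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuda and Kawanabe showed that the leave-one-out (LOO) kernel of a fixed parametric model converges to the Fisher kernel. We let the number $d$ of parameters grow with the number $n$ of samples, assuming $d=o(n^2)$ and a correctly specified exponential family that satisfies a Poincaré-type inequality with a bounded constant. In this setting the off-diagonal entries of the two kernels differ by $(1+o_p(1))d^2/(16n^2)+O_p(\sqrt d/n)$, so the original convergence holds exactly when $d=o(n)$. After the usual centering, the LOO kernel matrix approximates the Fisher kernel matrix in relative operator norm throughout $d=o(n^2)$, and its off-diagonal error is $O_p(\sqrt d/n+d^{3/2}/n^2)$. Examples show that neither this range nor this rate can be improved. For general smooth models of fixed dimension, we also find the limit law of the off-diagonal error.

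## 1 Introduction

A fitted generative model can be turned into a kernel in more than one way. The Fisher kernel [11] compares the scores of two samples. The LOO kernel [16] compares the changes in the fitted density caused by deleting them. Tsuda and Kawanabe [16] proved that, for maximum likelihood in a fixed model, each entry of the difference tends to zero in probability. Their theorem gives no rate. It covers neither the $n\times n$ kernel matrix as a whole nor models whose dimension $d$ grows with $n$.

Much has since been learned about deleting samples. Giordano et al. [8] bound the error of the linear approximation to a refitted parameter. Rubinstein and Hopkins [15] give sharper bounds, tight up to logarithms for logistic regression with $d\ll\sqrt n$. Regularized regression with $d$ proportional to $n$ is treated in [4, 14]. For exponential families, Portnoy [13] expands the estimator around the true parameter with a remainder of order $d/n$. On the kernel side, Iba [10] connects a posterior covariance kernel to the Fisher kernel in fixed dimension. We know of no earlier comparison of the LOO and Fisher kernels in growing dimension.

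Bounds for one deletion at a time do not settle the question. A relative error of $\sqrt d/n$ in each feature vector gives, by Cauchy–Schwarz, an error of $d^{3/2}/n$ in a kernel entry. An off-diagonal entry has size $\sqrt d$, so this bound is uninformative once $d\ge n$.

In this paper, we reduce that bound by a factor of order $\min(d,n)$ for the centered LOO kernel, and we identify the bias of the uncentered one. The results hold for $d=o(n^2)$, in correctly specified exponential families satisfying a Poincaré-type condition. The condition admits discrete models as well as continuous ones. By the recent preprints proving the Kannan–Lovász–Simonovits (KLS) conjecture [2, 3], it holds whenever the sufficient statistic has a log-concave density. When $d\gg n$, the fitted and true distributions can be asymptotically singular, so an expansion around the true parameter is not available. We will show that the Fisher information at the estimate is nevertheless consistent in operator norm.

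Several ideas come from elsewhere. Approximating a kernel matrix by a linear kernel with simple corrections, including one of rank one, goes back to El Karoui [7]. Our third-moment bound and our tracking of a covariance matrix along a martingale are modelled on Eldan's stochastic localization [6]; see also [12]. We use the Aida–Stroock iteration [1] for tails. The passage from a Poincaré inequality to matrix moments is in the spirit of [9].

## 2 The Leave-one-out kernel and its centered version

We first fix notation. Let $x_1,\dots,x_n$ be the samples and put $N=n-1$. Densities are taken with respect to a fixed measure $dx$, which may be discrete. Write $\hat p>0$ for the density fitted to all samples and $\hat p^{(i)}$ for the one fitted without $x_i$. The LOO kernel matrix of [16] is

$$K_\ell(i,j)=4N^2\int\Big(\sqrt{\hat p^{(i)}}-\sqrt{\hat p}\Big)\Big(\sqrt{\hat p^{(j)}}-\sqrt{\hat p}\Big)\,dx .$$

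It is the Gram matrix in $L^2(\hat p)$ of the features $\phi_i=2N(\sqrt{\hat p^{(i)}/\hat p}-1)$. Since both densities integrate to one, the mean of $\phi_i$ under $\hat p$ is $-\beta_i$, where $\beta_i=K_\ell(i,i)/(4N)$. Hence

$$K_\ell=K_c+\beta\beta^\top, \tag{1}$$

where $K_c$ is the covariance matrix of the features under $\hat p$.

**Centering.** Let $J=I-\mathbf 1\mathbf 1^\top/n$. The centered LOO kernel is $\bar K_\ell=JK_\ell J$. Centering preserves distances in the feature space, so kernel k-means and kernel PCA depend only on $\bar K_\ell$.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm of a matrix or multilinear map, and $\|\cdot\|_F$ is the Frobenius norm. The variance of a random vector $F$ means $E|F-EF|^2$.

## 3 The LOO kernel for parametric methods of growing dimension

**The Fisher kernel.** For a model $p(x|\theta)$, $\theta\in\mathbb R^d$, let $u(x,\theta)$ be the score, $G(\theta)$ the Fisher information and $\hat\theta$ the maximum likelihood estimate. The Fisher kernel is

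$$K_f(i,j)=u(x_i,\hat\theta)^\top G(\hat\theta)^{-1}u(x_j,\hat\theta).$$

We write $K_0$ for the same expression at the true parameter $\theta_0$. For $i\ne j$, the entry $K_0(i,j)$ has mean zero and variance $d$.

Consider a minimal exponential family $p(x|\theta)=\exp(\theta^\top t(x)-\psi(\theta))$, with $\theta$ in the interior of $\{\psi<\infty\}$. Let $\mathcal M$ be its open set of means. For $m\in\mathcal M$, let $\theta(m)$ be the corresponding parameter, $P_m$ the law of $t$, and $V(m)=G(\theta(m))$ its covariance. Put

$$A(m,m')=\int\sqrt{dP_m\,dP_{m'}},\qquad t_i=t(x_i),\qquad y_i=t_i-\bar t,\qquad \delta_i=-y_i/N,$$

where $\bar t$ is the sample mean. The full and leave-one-out maximum likelihood fits have means $\bar t$ and $\bar t+\delta_i$, provided these lie in $\mathcal M$. Therefore

$$\begin{aligned}
K_f(i,j)&=y_i^\top V(\bar t)^{-1}y_j,\qquad \beta_i=2N\big(1-A(\bar t+\delta_i,\bar t)\big),\\
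K_c(i,j)&=4N^2\big[A(\bar t+\delta_i,\bar t+\delta_j)-A(\bar t+\delta_i,\bar t)A(\bar t+\delta_j,\bar t)\big].
\end{aligned}\tag{2}$$

In particular $K_f\mathbf 1=0$. All the kernels are invariant under invertible affine maps of $t$. We may thus *standardize* any one member of the family to have mean $0$ and covariance $I$.

**The assumption.** Let $\kappa\ge1$. A law with nonsingular covariance $V$ satisfies $(\mathrm P_\kappa)$ if a vector $t$ with this law can be defined jointly with random vectors $w,h$ so that

$$E[ww^\top|\,t]\preceq\kappa^2V,\qquad h^\top V^{-1}h\le\kappa^2,\qquad \operatorname{Var}f(t)\le E\langle w,\nabla f(t+h)\rangle^2 \tag{3}$$

for all $C^1$ functions $f$ with $Ef(t)^2<\infty$. The ordinary Poincaré inequality is the case $h=0$, with $w$ independent of $t$. The shift $h$ allows discrete data. Examples are given in Section 4.

**Assumption A.** The samples are independent draws from a member $p(x|\theta_0)$ of an exponential family. Every $P_m$ with $G(\theta_0)/4\preceq V(m)\preceq4G(\theta_0)$ satisfies $(\mathrm P_\kappa)$. The family, its dimension $d$ and $\theta_0$ may depend on $n$, but $\kappa$ does not.

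The letters $C,c$ denote positive constants depending only on $\kappa$, whose values may change between occurrences.

**Connection to the Fisher kernel.** Our main result is the following.

**Theorem 1.** *Suppose that Assumption A holds and $d=o(n^2)$. With probability tending to one, the full estimate and all $n$ leave-one-out estimates exist. Moreover, for $i\ne j$:*

*(a) $\displaystyle\|\bar K_\ell-K_f\|=O_p\Big(\frac{\sqrt d+\log n}{n}\Big)\|K_f\|$.*

*(b) $\displaystyle\bar K_\ell(i,j)-K_f(i,j)=O_p\Big(\frac{\sqrt d}{n}+\frac{d^{3/2}}{n^2}\Big)$.*

*(c) $\displaystyle K_\ell(i,j)-K_f(i,j)=(1+o_p(1))\frac{d^2}{16n^2}+O_p\Big(\frac{\sqrt d}{n}\Big)$, and $\displaystyle K_\ell(i,i)-K_f(i,i)=O_p\Big(\frac dn+\frac{d^2}{n^2}\Big)$.*

*(d) $K_f(i,j)-K_0(i,j)=o_p(\sqrt d)$.*

Under these hypotheses, the off-diagonal entries behave as follows.

- The conclusion of [16], $K_\ell(i,j)-K_f(i,j)\to0$ in probability, holds if and only if $d=o(n)$. If $d/n\to\lambda<\infty$, the difference tends to $\lambda^2/16$ in every family.
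- The difference is negligible on the scale $\sqrt d$ of an entry if and only if $d=o(n^{4/3})$.
- After centering, it is negligible on that scale throughout $d=o(n^2)$. This remains true with $K_0$ in place of $K_f$.

The proof combines a deterministic comparison of the kernels (Theorem 2), consistency of the Fisher information (Theorem 3), and a symmetry argument for individual entries.

**Local estimates.** In the next two lemmas, $P_0$ is a standardized member satisfying $(\mathrm P_\kappa)$. We normalize so that $\theta(0)=0$ and $\psi(0)=0$, and put $L_m=dP_m/dP_0$.

**Lemma 1.** *Let $t\sim P_0$ and $\tau=E\,t\otimes t\otimes t$.*

*(i) $Ee^{c|\langle v,t\rangle|}\le4$ for $|v|=1$, and $\Pr(|t|>\sqrt{2d}+s)\le2e^{-cs}$ for $s\ge0$.*

*(ii) $\operatorname{Var}(t^\top Bt)\le C\|B\|_F^2$ for symmetric $B$, and $\|\tau(v,\cdot,\cdot)\|_F\le C|v|$.*

*(iii) The ball $|m|\le c$ lies in $\mathcal M$. On it, $|\theta(m)|\le2|m|$, $\|V(m)-I\|\le C|m|$ and $\|L_m-1\|_{L^2(P_0)}\le C|m|$. The derivatives of $V$, $V^{-1}$ and $A$ of order at most four have norm at most $C$ there.*

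(Proof) (i) Let $g$ be $C^1$ and 1-Lipschitz, with $E[\langle w,\nabla g(t+h)\rangle^2|\,t]\le C$. Suppose first that $g$ is bounded, and put $H(\lambda)=Ee^{\lambda g(t)}$. Applying (3) to $e^{\lambda g/2}$ and using $|h|\le\kappa$ gives

$$H(\lambda)-H(\lambda/2)^2\le C\lambda^2H(\lambda)\qquad(|\lambda|\le1/\kappa).$$

Iterating, for $|\lambda|\le c$,

$$H(\lambda)\le e^{\lambda Eg}\prod_{k\ge0}(1-C\lambda^24^{-k})^{-2^k}\le2e^{\lambda Eg}.$$

For unbounded $g$, apply this to $k\tanh(g/k)$ and use Fatou's lemma.

The function $\langle v,t\rangle$ meets the hypotheses. So does $g(t)=\sqrt{d+|t|^2}$, because $g(t+h)\ge g(t)/(1+\kappa)$ and $E[\langle w,t+h\rangle^2|\,t]\le2\kappa^2|t|^2+2\kappa^4d$. Since $Eg\le\sqrt{2d}$, both claims follow.

(ii) By (3),

$$\operatorname{Var}(t^\top Bt)\le8\kappa^2E|Bt|^2+8\kappa^2E|Bw|^2\le C\|B\|_F^2 .$$

For $B=\tau(v,\cdot,\cdot)$, this gives $\|B\|_F^2=\operatorname{Cov}(\langle v,t\rangle,t^\top Bt)\le C|v|\|B\|_F$.

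(iii) Jensen's inequality gives $\psi\ge0$. By (i), the density $e^{\langle\theta,t\rangle-\psi(\theta)}$ is then bounded in $L^4(P_0)$ for $|\theta|\le c$. Hölder's inequality bounds its mixed moments of order at most six in arbitrary unit directions. Hence the derivatives of $\psi$ up to order six are bounded, and $\|\nabla^2\psi-I\|\le C|\theta|$.

For small $m$, the map $\theta\mapsto\theta-\nabla\psi(\theta)+m$ is therefore a contraction of the ball $|\theta|\le2|m|$. Its fixed point is $\theta(m)$. With $\theta=\theta(m)$ and $\theta'=\theta(m')$, the remaining claims follow from

$$V=\nabla^2\psi(\theta),\qquad D\theta=V^{-1},\qquad \|L_m-1\|^2_{L^2(P_0)}=e^{\psi(2\theta)-2\psi(\theta)}-1,$$

$$\log A(m,m')=\psi\big(\tfrac{\theta+\theta'}2\big)-\tfrac12\psi(\theta)-\tfrac12\psi(\theta').\qquad\square$$

The next lemma controls the linearization errors of many deletions at once. Its bound involves their largest directional second moment, which can be much smaller than their squared length.

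**Lemma 2.** *Let $(\delta,a)$ be a random element of $\mathbb R^d\times\mathbb R$, and write $E'$ for expectation over it. Suppose that $|\delta|\le r\le c$, $E'\delta\delta^\top\preceq s^2I$ and $E'a^2\le1$. For $\alpha\in\{1/2,1\}$, the function*

$$t\mapsto E'\big[a\big(L_\delta(t)^\alpha/\alpha-\langle\delta,t\rangle\big)\big]$$

*has standard deviation at most $Crs$ under $P_0$.*

(Proof) Put $\eta=\theta(\delta)$ and $\sigma^2=\|E'\eta\eta^\top\|$. Then $|\eta|\le2r$, and $|E'[Y\eta]|^2\le\sigma^2E'Y^2$ for every scalar $Y$. Define

$$g_\alpha(t)=E'\big[a\big(L_\delta(t)^\alpha/\alpha-\langle\eta,t\rangle\big)\big].$$

We have

$$\langle w,\nabla g_\alpha(t+h)\rangle=\big\langle w,E'[a(L_\delta(t)^\alpha-1)\eta]\big\rangle+E'\big[aL_\delta(t)^\alpha\langle w,\eta\rangle(e^{\alpha\langle\eta,h\rangle}-1)\big].$$

Since $|L^\alpha-1|\le|L-1|$, Lemma 1(iii) bounds the second moment of the first term by $C\sigma^2r^2$.

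For the second term, note that $E'(e^{\alpha\langle\eta,h\rangle}-1)^2\le4\kappa^2\sigma^2$. By Cauchy–Schwarz, its square is at most $4\kappa^2\sigma^2E'[a^2L_\delta(t)^{2\alpha}\langle w,\eta\rangle^2]$. Averaging over $w$ given $t$, and then over $t$, bounds this by $C\sigma^2r^2$ as well. Thus (3) gives $\operatorname{Var}g_\alpha\le C\sigma^2r^2$.

Now $\operatorname{Cov}(t,g_1(t))=E'[a(\delta-\eta)]$ and $t$ has covariance $I$. Consequently

$$|E'[a(\delta-\eta)]|\le Cr\sigma \tag{4}$$

for every admissible $a$. If $\sigma>0$, choose $a=\langle v,\eta\rangle/\sigma$, where $v$ is a top unit eigenvector of $E'\eta\eta^\top$. Then (4) gives $\sigma\le s+Cr\sigma$, so $\sigma\le2s$ when $c$ is small. The function in the statement equals $g_\alpha(t)+\langle E'[a(\eta-\delta)],t\rangle$, and both terms have standard deviation at most $Crs$. $\square$

**A deterministic comparison.** The following result makes no assumption about how the samples were generated.

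**Theorem 2.** *Suppose that $\bar t\in\mathcal M$, that $P_{\bar t}$ satisfies $(\mathrm P_\kappa)$, and that $r=\max_iK_f(i,i)^{1/2}/N\le c$. Then all leave-one-out estimates exist, and*

$$\|K_c-K_f\|\le Cr\|K_f\|,\qquad \mathbf 1^\top K_c\mathbf 1\le Cnr^2\|K_f\|,$$

$$|K_c(i,i)-K_f(i,i)|+\beta_i^2\le Cr\,K_f(i,i).$$

(Proof) Standardize $P_{\bar t}$. Then $|\delta_i|\le r$, so Lemma 1(iii) gives existence. Write

$$\phi_i+\beta_i=-\langle y_i,t\rangle+\xi_i(t),$$

where $\xi_i/N$ is $2L_{\delta_i}^{1/2}-\langle\delta_i,t\rangle$ minus its mean. In $L^2(P_0)$, the left sides have Gram matrix $K_c$ and the linear terms have Gram matrix $K_f$.

Apply Lemma 2 with $\delta=\delta_i$ for a uniformly random index $i$, so that $s^2=\|K_f\|/(nN^2)$. For every $a\in\mathbb R^n$, we obtain

$$\Big\|\sum_ia_i\xi_i\Big\|_{L^2(P_0)}\le Cr\|K_f\|^{1/2}|a|.$$

This proves the first inequality. Taking $a=\mathbf 1$ and using $\sum_iy_i=0$ proves the second.

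Lemma 2 with the constant vector $\delta=\delta_i$ gives $\|\xi_i\|_{L^2(P_0)}\le CN|\delta_i|^2\le Cr|y_i|$. Also $\beta_i=N\|L_{\delta_i}^{1/2}-1\|^2_{L^2(P_0)}\le Cr|y_i|$. These prove the third. $\square$

**The Fisher information at the estimate.** From here to the end of the proof of Theorem 1, Assumption A is in force and the *true* law is standardized. By Lemma 1(i), we can choose $R=\sqrt{2d}+C\log n$ with $\Pr(|t_1|>R)\le n^{-4}$. Put $\rho=R/n$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\pi(t)=\chi(|t|/R)\,t,\qquad z_k=\pi(t_k),\qquad b=Ez_1 .$$

The $z_k$ are independent and lie in the ball $\mathcal B$ of radius $2R$. With probability at least $1-n^{-3}$, they all equal the $t_k$. Moreover $|b|\le\sqrt d\,n^{-2}\le\rho$ and $E|z_1|^4\le Cd^2$.

**Lemma 3.** *(i) If $F$ is a $C^2$ map from $\mathcal B$ to a Euclidean space, then*

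$$\operatorname{Var}F(z_1)\le C\,E\|DF(z_1)\|_F^2+Cd\,\sup_{\mathcal B}\|D^2F\|^2 .$$

*In particular, $\operatorname{Cov}z_1\preceq CI$.*

*(ii) If a real $C^2$ function $F$ on $\mathcal B^4$ satisfies $\|DF\|\le\Lambda$ and $\|D^2F\|\le\Lambda/R$, then $\operatorname{Var}F(z_1,\dots,z_4)\le C\Lambda^2$.*

(Proof) Summing (3) over coordinates bounds the variance in (i) by $E|DF(\pi(t+h))D\pi(t+h)w|^2$. With $z=\pi(t)$, the vector inside the norm is

$$DF(z)D\pi(t)w+DF(z)\big[D\pi(t+h)-D\pi(t)\big]w+\big[DF(\pi(t+h))-DF(z)\big]D\pi(t+h)w .$$

We have $\|D\pi\|\le C$, $\|D^2\pi\|\le C/R$ and $E[|w|^2|\,t]\le\kappa^2d\le\kappa^2R^2$. The first two terms therefore contribute at most $CE\|DF(z)\|_F^2$, and the third at most $Cd\sup\|D^2F\|^2$. Part (ii) follows from (i) and the Efron–Stein inequality. $\square$

**Theorem 3.** *Suppose that Assumption A holds, $\rho\le c$ and $0<s\le1/4$. With probability at least $1-Cd/(n^2s^4)$,*

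$$\bar z\in\mathcal M\qquad\text{and}\qquad\|V(\bar z)-I\|\le s+C\rho .$$

*The same holds for $\bar t$. In particular, if $d=o(n^2)$, then $\|G(\theta_0)^{-1/2}G(\hat\theta)G(\theta_0)^{-1/2}-I\|\to0$ in probability.*

(Proof) Call $m$ *good* if $m\in\mathcal M$ and $\|V(m)-I\|\le1/2$. Standardizing $P_m$ at a good point changes norms by bounded factors. By Lemma 1(iii), all points within distance $c$ of it lie in $\mathcal M$ and obey the derivative bounds of that lemma. They also have $I/4\preceq V\preceq4I$, so they satisfy $(\mathrm P_\kappa)$.

At these points $DV(m)v=\tau_m(\cdot,\cdot,V(m)^{-1}v)$, where $\tau_m$ is the third central moment of $P_m$. Lemma 1(ii) and the symmetry of $\tau_m$ give

$$\|DV(m)v\|_F\le C|v|,\qquad\sum_{a=1}^d(\partial_aV(m))^2\preceq CI. \tag{5}$$

*The drift of one step.* Fix a good $m$ and put $\delta=(z_1-b)/n$. Then $E\delta=0$, $|\delta|\le C\rho$ and $E\delta\delta^\top\preceq Cn^{-2}I$. For a unit vector $v$,

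$$v^\top\big(EV(m+\delta)-V(m)\big)v=\int\langle v,t-m\rangle^2\Big(E\frac{dP_{m+\delta}}{dP_m}-1\Big)dP_m-E\langle v,\delta\rangle^2 .$$

By Lemma 2 at $P_m$, with $a=\alpha=1$, the factor in large parentheses has $L^2(P_m)$ norm at most $C\rho/n$. Lemma 1(i) bounds the $L^2(P_m)$ norm of $\langle v,t-m\rangle^2$. Hence

$$\|EV(m+\delta)-V(m)\|\le C\rho/n. \tag{6}$$

*The fluctuation of one step.* Regard $Z=V(m+\delta)-EV(m+\delta)$ as a function of $z_1\in\mathcal B$. By (5), $\|Z\|_F\le C\rho$. Lemma 3(i) applied to $Zv$ gives $E|Zv|^2\le C/n^2+Cd/n^4\le C/n^2$.

Next apply that lemma to $Z^2$, with the Frobenius norm on matrices. By (5),

$$\sum_a\|\partial_a(Z^2)\|_F^2\le4\operatorname{tr}\Big(Z^2\sum_a(\partial_aZ)^2\Big)\le Cn^{-2}\operatorname{tr}Z^2 .$$

Each second derivative of $Z^2$ in unit directions has Frobenius norm at most $C/n^2$, by (5) and the bound on $\|Z\|_F$. Since $E\operatorname{tr}Z^4=\|EZ^2\|_F^2+\operatorname{Var}(Z^2)$, we conclude that

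$$EZ^2\preceq Cn^{-2}I,\qquad E\operatorname{tr}Z^4\le Cd/n^4. \tag{7}$$

*Summing the steps.* Put $m_k=b+n^{-1}\sum_{l\le k}(z_l-b)$. Then $m_n=\bar z$ and $\|V(m_0)-I\|\le C\rho$. Let $\nu$ be the first $k$ for which $m_k$ is not good, with $\nu=\infty$ if there is none. For $1\le k\le\min(\nu,n)$ we have $m_k\in\mathcal M$, and we set

$$Z_k=V(m_k)-E[V(m_k)|z_1,\dots,z_{k-1}].$$

Set $Z_k=0$ for $k>\nu$. Then $M_k=\sum_{l\le k}Z_l$ is a martingale. By (6) and (7),

$$\|V(m_{\min(k,\nu)})-I\|\le\|M_k\|+C\rho,\qquad E\operatorname{tr}M_k^2\le Cd/n. \tag{8}$$

For symmetric matrices, $\operatorname{tr}(MZMZ)\le\operatorname{tr}M^2Z^2$ and $2|\operatorname{tr}MZ^3|\le\operatorname{tr}M^2Z^2+\operatorname{tr}Z^4$. Thus

$$\operatorname{tr}(M+Z)^4\le\operatorname{tr}M^4+4\operatorname{tr}M^3Z+8\operatorname{tr}M^2Z^2+3\operatorname{tr}Z^4 .$$

Taking expectations and summing gives

$$E\operatorname{tr}M_n^4\le Cn\Big(\frac1{n^2}\cdot\frac dn+\frac d{n^4}\Big)\le\frac{Cd}{n^2}.$$

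Doob's inequality for the submartingale $\operatorname{tr}M_k^4$ shows that $\max_k\|M_k\|\le s$, except with probability $Cd/(n^2s^4)$. On this event, (8) rules out $\nu\le n$ and gives the claim at $k=n$. Passing from $\bar z$ to $\bar t$ costs a probability of $n^{-3}$, which is absorbed in the bound. $\square$

**Individual entries.** We can now prove the main result.

(Proof of Theorem 1) We may replace $t_k$ by $z_k$, reading (2) as the definition of the kernels for these vectors. Put

$$\Delta=K_c-K_f,\qquad\varepsilon=\frac{\sqrt d}n+\frac{d^{3/2}}{n^2},\qquad\omega=\rho^{1/3}.$$

Then $\rho\to0$ and $\rho^2\le R^3/n^2\le C\varepsilon$. We take $n$ large throughout.

Let $\Omega$ be the event that $\bar z\in\mathcal M$ and $\|V(\bar z)-I\|\le\omega$, and write $E_\Omega X=E[X1_\Omega]$. Theorem 3 gives $\Pr(\Omega)\to1$. On $\Omega$, Theorem 2 applies with $r\le C\rho$. This proves the existence claim, and also gives $|\Delta(k,k)|\le C\rho R^2$ for all $k$.

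*Step 1: expansion in four samples.* Let $S$ be a set of four indices, and let $\mu$ be the mean of the $z_k$ with $k\notin S$. Define

$$\Omega_S=\{\mu\in\mathcal M,\ \|V(\mu)-I\|\le2\omega\}.$$

This event depends only on the samples outside $S$. It contains $\Omega$, because $|\bar z-\mu|\le C\rho$. Condition on the samples outside $S$ and suppose that $\Omega_S$ holds. The vectors $\bar z-\mu$ and $\delta_i$, $i\in S$, are then affine functions on $\mathcal B^4$, with norm at most $C\rho$ and derivative at most $C/n$.

By (2), $\Delta(i,j)=N^2\Phi(\bar z,\delta_i,\delta_j)$, where

$$\Phi(m,\delta,\delta')=4\big[A(m+\delta,m+\delta')-A(m+\delta,m)A(m+\delta',m)\big]-\delta^\top V(m)^{-1}\delta' .$$

To expand $\Phi$ at fixed $m$, temporarily standardize $P_m$. Write $\eta=\theta(\delta)$ and $\eta'=\theta(\delta')$, and let $O_k$ denote a term of order $(|\delta|+|\delta'|)^k$. The square bracket equals $A(\delta,0)A(\delta',0)(e^Q-1)$, where

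$$Q=\psi\big(\tfrac{\eta+\eta'}2\big)-\psi\big(\tfrac\eta2\big)-\psi\big(\tfrac{\eta'}2\big)=\tfrac14\langle\eta,\eta'\rangle+\tfrac1{16}\tau(\eta,\eta',\eta+\eta')+O_4 .$$

Since $\eta=\delta-\frac12\tau(\delta,\delta,\cdot)+O_3$ and $A(\delta,0)=1+O_2$, we obtain

$$\Phi=-\tfrac14\tau(\delta,\delta',\delta+\delta')+O_4 .$$

Return to the original coordinates. Let $T$ be the tensor $\tau_\mu$ with $V(\mu)^{-1}$ applied to each argument, so that $\|T(v,\cdot,\cdot)\|_F\le C|v|$. The preceding expansion holds for every $m$ near $\mu$. Hence the cubic Taylor polynomial of $\Phi$ at $(\mu,0,0)$, jointly in all three arguments, is $-\frac14T(\delta,\delta',\delta+\delta')$. The fourth derivatives of $\Phi$ are bounded by Lemma 1(iii). For $i,j\in S$, Taylor's theorem now gives, on all of $\mathcal B^4$,

$$\Delta(i,j)=\frac{T(y_i,y_j,y_i+y_j)}{4N}+\Psi_{ij},\qquad\|D^k\Psi_{ij}\|\le\frac{CR^{4-k}}{n^2}\quad(k=0,1,2). \tag{9}$$

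By Lemma 3(ii), the conditional standard deviation of $\Psi_{ij}$ is at most $CR^3/n^2$.

*Step 2: the cubic term.* Put $q_i=z_i-\mu$ and $\zeta=|b-\mu|$. Replacing $y_i,y_j$ by $q_i,q_j$ changes the cubic term in (9) by at most $CR^3/n^2$.

Let $W=T(q_i,q_i,\cdot)$. Conditionally, Lemma 3(i) and the bound on $T$ give

$$\operatorname{Var}W\le C(d+\zeta^2),\qquad|EW|\le C\|Eq_iq_i^\top\|_F\le C(\sqrt d+\zeta^2).$$

Thus $E|W|^2\le C(d+\zeta^4)$. For $j\ne i$, the vector $q_j$ is conditionally independent of $W$, so

$$E\langle W,q_j\rangle^2\le C(d+\zeta^4)(1+\zeta^2).$$

Unconditionally, $\mu-b$ is an average of $n-4$ independent centered vectors. Hence $E\zeta^2\le Cd/n$ and $E\zeta^4\le Cd^2/n^2\le Cd$. Taking square roots in the last display and using Cauchy–Schwarz,

$$E\big[1_{\Omega_S}|T(q_i,q_i,q_j)|\big]\le C\sqrt d\,(1+d/n)^{1/2}\le Cn\varepsilon .$$

For $i\neq j$, the cubic term in (9) therefore has $L^1$ norm at most $C\varepsilon$ on $\Omega_S$.

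*Step 3: symmetry.* The conditional mean of $\Psi_{ij}$ has not been estimated accurately enough, so we eliminate it. Given $k\ne l$, choose $S\supseteq\{1,2,k,l\}$. The four samples in $S$ are conditionally exchangeable, so $\Psi_{12}$ and $\Psi_{kl}$ have the same conditional mean. Steps 1 and 2 yield

$$E_\Omega|\Delta(1,2)-\Delta(k,l)|\le C\varepsilon .$$

The same bound holds with $\Delta(k,l)$ replaced by the average of all off-diagonal entries. As $K_f\mathbf 1=0$, that average is

$$\frac{\mathbf 1^\top K_c\mathbf 1-\operatorname{tr}\Delta}{nN}.$$

By Theorem 2, its absolute value on $\Omega$ is at most $C(\rho^2\|K_f\|+\rho R^2)/n$.

Let $\Gamma$ be the Gram matrix of the vectors $z_k-b$. On $\Omega$ we have $K_f\preceq2J\Gamma J$. The diagonal entries of $\Gamma$ are at most $CR^2$, and $E\Gamma(1,2)^2=\|\operatorname{Cov}z_1\|_F^2\le Cd$. Bounding its off-diagonal part in Frobenius norm gives $E_\Omega\|K_f\|\le C(R^2+n\sqrt d)\le CnR$. The average above thus has $L^1$ norm at most $CR^3/n^2$ on $\Omega$, and

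$$E_\Omega|\Delta(i,j)|\le C\varepsilon\qquad(i\ne j). \tag{10}$$

*Step 4: parts (a) and (b).* The function $1-A(m+\delta,m)$ and its gradient vanish at $\delta=0$. In the setting of Step 1, this gives $\|D\beta_i\|\le C\rho$ and $\|D^2\beta_i\|\le C/n=C\rho/R$. Lemma 3(ii) and exchangeability imply $E_\Omega(\beta_i-\beta_k)^2\le C\rho^2$. Hence $E_\Omega(J\beta)_i^2\le C\rho^2$. By (1),

$$\bar K_\ell-K_f=J\Delta J+(J\beta)(J\beta)^\top .$$

An off-diagonal entry of $J\Delta J$ is the corresponding entry of $\Delta$, minus a row mean and a column mean, plus the overall mean. The diagonal of $\Delta$ contributes at most $C\rho R^2/n\le C\varepsilon$ to these means. Together with (10), this proves (b).

For (a), Theorem 2 gives $\|J\Delta J\|\le C\rho\|K_f\|$, and we have $|J\beta|^2=O_p(n\rho^2)$. For a fixed unit vector $v$, the inequality $\|K_f\|\ge(1+\omega)^{-1}\sum_k\langle v,y_k\rangle^2$ holds on $\Omega$. The sample variance of $\langle v,t_k\rangle$ tends to one in probability, because the fourth moments are bounded. So $\|K_f\|\ge n/2$ with probability tending to one, and (a) follows.

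*Step 5: part (c).* By (1) and (10), $K_\ell(i,j)-K_f(i,j)=\beta_i\beta_j+O_p(\varepsilon)$. Theorem 2 gives $\beta_i=(1+O(\omega))|y_i|^2/(4N)$ on $\Omega$. In particular $\beta_i=O_p(d/n)$.

Along the $n$ with $d<\sqrt n$, both $d^2/n^2$ and $\varepsilon$ are $O(\sqrt d/n)$, which proves the off-diagonal claim there. Along the remaining $n$, we have $d\to\infty$. Then $\operatorname{Var}|t_i|^2\le Cd$ and $E|\bar t|^2=d/n$ imply $|y_i|^2=(1+o_p(1))d$. Also $d^{3/2}/n^2=o(d^2/n^2)$. The off-diagonal claim follows again.

On the diagonal, (9) and Step 2 give $\Delta(i,i)=\langle W,q_i\rangle/(2N)+O(R^4/n^2)$. Both $|W|$ and $|q_i|$ are $O_p(\sqrt d)$. Hence $\Delta(i,i)+\beta_i^2=O_p(d/n+d^2/n^2)$.

*Step 6: part (d).* Let $F(i,j)=y_i^\top(V(\bar z)^{-1}-I)y_j$. In the setting of Step 1, its first and second derivatives on $\mathcal B^4$ are bounded by $C\omega R$ and $C\omega$, respectively. Lemma 3(ii) and exchangeability give $E_\Omega|F(1,2)-F(k,l)|\le C\omega R$ for $k\ne l$.

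The rows of $F$ sum to zero, so its average off-diagonal entry is $-\operatorname{tr}F/(nN)=O(\omega R^2/n)$ on $\Omega$. Thus $F(1,2)=O_p(\omega R)$. This is $o_p(\sqrt d)$: if $d\ge\log^2n$ then $R\le C\sqrt d$, and otherwise $\omega R\le Cn^{-1/3}\log^{4/3}n$.

Finally, $K_0(1,2)=\langle t_1,t_2\rangle$. For the untruncated samples,

$$\langle y_1,y_2\rangle-\langle t_1,t_2\rangle=|\bar t|^2-\langle t_1+t_2,\bar t\rangle=O_p\big(d/n+\sqrt{d/n}\big)=o_p(\sqrt d).\qquad\square$$

**General models of fixed dimension.** For fixed $d$, Theorem 1 gives an error of order $1/n$. Carrying the expansion of [16] one order further shows why this does not extend to curved models.

Consider a fixed model with common support, and put $U(x,\theta)=\nabla^2_\theta\log p(x|\theta)+G(\theta)$. Call the model *smooth at* the interior point $\theta_0$ if $G=G(\theta_0)$ is nonsingular and the following hold near $\theta_0$.

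- The log density is $C^4$ in $\theta$. Its derivatives of orders one to four are bounded by a function of $x$ with finite second moment under $\theta_0$.
- The map $\theta\mapsto\sqrt{p(\cdot|\theta)}$ is $C^3$ into $L^2(dx)$.
- The identities $E_\theta u=0$ and $E_\theta U=0$ hold, and the second may be differentiated under the integral sign.

At $\theta_0$, let

$$U^\perp=U-\sum_{a,a'}E[Uu_a]\,(G^{-1})_{aa'}\,u_{a'},\qquad\gamma^2=E\|G^{-1/2}U^\perp G^{-1/2}\|_F^2 .$$

For $d=1$, the number $\gamma$ is Efron's statistical curvature [5]. In any dimension, it vanishes for exponential families.

**Theorem 4.** *Suppose that the samples are independent draws from $p(x|\theta_0)$, the model is smooth at $\theta_0$, and the maximum likelihood estimator is consistent. For fixed $i\ne j$,*

$$\sqrt n\,\big(K_\ell(i,j)-K_f(i,j)\big)\ \longrightarrow\ 2\,u(x_i,\theta_0)^\top G^{-1}\,\Xi\,G^{-1}u(x_j,\theta_0)$$

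*in distribution. Here $\Xi$ is a centered Gaussian matrix with the covariance of $U^\perp$, independent of $x_i,x_j$. The limit has variance $4\gamma^2$.*

(Proof) Let $\hat u_i=u(x_i,\hat\theta)$ and $\hat I=-n^{-1}\sum_k\nabla^2_\theta\log p(x_k|\hat\theta)$. Then $\hat I\to G$ in probability. Expanding the leave-one-out likelihood equation at $\hat\theta$ gives

$$0=-\hat u_i-\big(N\hat I+O_p(1)\big)(\hat\theta^{(i)}-\hat\theta)+O_p\big(n|\hat\theta^{(i)}-\hat\theta|^2\big).$$

By consistency, this first yields $\hat\theta^{(i)}-\hat\theta=O_p(1/n)$, and then $\hat\theta^{(i)}-\hat\theta=-\hat I^{-1}\hat u_i/N+O_p(n^{-2})$. Expanding the root densities in $L^2(dx)$, we obtain

$$K_\ell(i,j)=\hat u_i^\top\hat I^{-1}G(\hat\theta)\hat I^{-1}\hat u_j+O_p(1/n).$$

Next, $G(\hat\theta)-\hat I=n^{-1}\sum_kU(x_k,\hat\theta)$. We expand this at $\theta_0$, using $E\,\partial_aU=-E[Uu_a]$ and $\hat\theta-\theta_0=n^{-1}G^{-1}\sum_ku(x_k,\theta_0)+o_p(n^{-1/2})$. The result is

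$$G(\hat\theta)-\hat I=\frac1n\sum_kU^\perp(x_k)+o_p(n^{-1/2}).$$

Consequently

$$\hat I^{-1}G(\hat\theta)\hat I^{-1}-G(\hat\theta)^{-1}=2G^{-1}\big(G(\hat\theta)-\hat I\big)G^{-1}+o_p(n^{-1/2}).$$

The terms $k=i,j$ of the sum are negligible, and the central limit theorem for the others gives the limit. Its variance is $4\gamma^2$ because $G^{-1/2}u(x_i,\theta_0)$ and $G^{-1/2}u(x_j,\theta_0)$ are independent and centered, with covariance $I$. $\square$

## 4 Examples

We first give three classes of models satisfying Assumption A, and then two calculations showing sharpness.

**Log-concave families.** Suppose that $t$ has a log-concave density on $\mathbb R^d$ under one member of the family, and hence under all members. The KLS theorem [3, Theorem 1.1] states that every standardized log-concave law satisfies $\operatorname{Var}f\le C_0E|\nabla f|^2$, with $C_0$ universal; see also [2]. Take $h=0$ and an independent $w\sim\mathcal N(0,C_0V)$. Assumption A then holds with a universal $\kappa$, for every such family and every $\theta_0$. This example is the only place where we rely on these preprints.

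**Independent blocks.** Suppose that $t$ consists of $k$ independent blocks, each satisfying $(\mathrm P_\kappa)$. Choose one block uniformly at random, and use its $h$ and $\sqrt k$ times its $w$. By the Efron–Stein inequality, the whole vector satisfies $(\mathrm P_\kappa)$.

A block whose support has diameter at most $\kappa$ after standardization always qualifies. Take an independent copy $t'$, and put $w=t'-t$ and $h=sw$, with $s$ uniform on $[0,1]$. On the set $V(m)\succeq G(\theta_0)/4$, the standardized diameter is at most twice its value at $\theta_0$. Assumption A thus holds for sequences of any length with independent positions, each with its own letter probabilities, if the true probabilities are bounded below.

**Dependent binary data.** Let $t=x\in\{0,1\}^d$, and let $x^a$ denote $x$ with coordinate $a$ flipped. Suppose that, for a constant $\Lambda\ge1$, we have $G(\theta_0)\succeq I/\Lambda$ and

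$$\operatorname{Var}_\theta f\le\Lambda\sum_aE_\theta\big(f(x^a)-f(x)\big)^2\qquad\text{for all }\theta\text{ and }f.$$

This is the usual spectral gap inequality for weakly interacting Ising models, with $\theta$ as the external field [17]. Choose $a$ uniformly, and put $w=\sqrt{\Lambda d}\,(x^a-x)$ and $h=s(x^a-x)$, with $s$ uniform on $[0,1]$. Then Assumption A holds with $\kappa=2\Lambda$.

**Sharpness in the Gaussian model.** For a matrix $K$, define the contrast

$$\mathcal C(K)=K(1,2)-K(1,4)-K(3,2)+K(3,4),$$

which is unchanged by centering. By exchangeability, any $o_p$ bound for an off-diagonal entry also holds for the contrast.

Take the model $\mathcal N(\theta,I_d)$ with $\theta_0=0$ and $d\to\infty$. Here $\kappa=1$ and $A(m,m')=e^{-|m-m'|^2/8}$. Put $s_{ij}=|x_i-x_j|^2=2d+O_p(\sqrt d)$. Then $\mathcal C(\bar K_\ell-K_f)$ is exactly the contrast of the numbers $4N^2e^{-s_{ij}/(8N^2)}+s_{ij}/2$. The mean value theorem gives

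$$\mathcal C(\bar K_\ell-K_f)=-\big(1-e^{-d/(4N^2)}\big)\big(\langle x_1-x_3,x_2-x_4\rangle+o_p(\sqrt d)\big).$$

The inner product divided by $2\sqrt d$ is asymptotically standard normal. Hence the term $d^{3/2}/n^2$ in Theorem 1(b) is attained. If $\liminf d/n^2>0$, the error is no longer $o_p(\sqrt d)$.

Convergence in relative operator norm also fails when $\liminf d/n^2>0$. For $a=(1,-1,0,\dots,0)^\top$,

$$a^\top(K_f-\bar K_\ell)a=s_{12}-8N^2\big(1-e^{-s_{12}/(8N^2)}\big),$$

which exceeds a positive multiple of $d$ with probability tending to one. On the other hand, $\|K_f\|\le\max_k|x_k|^2+O_p(n\sqrt d)=O_p(d)$.

**Sharpness in a skewed model.** Take $d=o(n)$ independent exponential coordinates with unknown means, all truly equal to one. The exponential law has Poincaré constant $4$, so Assumption A holds with $\kappa=2$.

Use $S=\{1,2,3,4\}$ in the proof of Theorem 1. The tensor $T$ is diagonal, with entries $2(1+\mu_a)^{-3}$. The conditional means of the $\Psi_{ij}$ cancel in the contrast, so Steps 1, 2 and 4 give

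$$\mathcal C(\bar K_\ell-K_f)=\frac1{2N}\sum_{a=1}^d\frac{(q_{1a}-q_{3a})(q_{2a}-q_{4a})(q_{1a}+q_{2a}+q_{3a}+q_{4a})}{(1+\mu_a)^3}+O_p\Big(\frac{R^3}{n^2}\Big).$$

The remainder is $o_p(\sqrt d/n)$, and we may use the untruncated vectors $q_i=t_i-\mu$ in the sum. On $\Omega_S$ we have $\max_a|\mu_a|\le2\omega$. Given $\mu$, the summands are then independent and centered, with variances bounded below and fourth moments bounded above. By the Paley–Zygmund inequality, the contrast is not $o_p(\sqrt d/n)$. Each term of Theorem 1(b) is thus attained in the range where it dominates.

## 5 Conclusion

For correctly specified exponential families satisfying Assumption A, the centered LOO kernel agrees asymptotically with the Fisher kernel whenever $d=o(n^2)$. This range and the off-diagonal rate are optimal over the class. Without centering, a rank-one term adds about $d^2/(16n^2)$ to each off-diagonal entry. It is non-negligible in absolute terms at $d\asymp n$, and reaches the size of the entries at $d\asymp n^{4/3}$. Distance-based methods such as kernel k-means do not depend on centering, so it is the wider range that applies to them.

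For curved models we have treated only fixed dimension, where the error has order $n^{-1/2}$ whenever the curvature is nonzero. Curved models of growing dimension, such as mixtures, remain open. So does the critical regime $d\asymp n^2$ outside the Gaussian example.
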